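# On the inconsistency of boosting with decision stumps in additive logistic models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized boosting with decision stumps is known to converge quickly when the log-odds is a sum of univariate components of bounded variation. We ask how far this assumption can be relaxed for the exponential and logit costs. A three-dimensional additive logistic model is constructed with bounded log-odds, monotone but unbounded components, and arbitrarily small Bayes risk. For all large samples, with high probability, no classifier on the regularization path does appreciably better than a coin flip. (As usual, at most one threshold is placed between consecutive observations.) In one or two dimensions, by contrast, penalized boosting is consistent in every additive logistic model. In higher dimensions we give sharp conditions on the tail $T(t)$ of the components. For the logit cost, $T(t)=o(1/t)$ suffices and $T(t)=O(1/t)$ does not. For the exponential cost with its usual penalty, a tail bound $T$ guarantees consistency if and only if $\int^\infty t^{-2}\log(1/T(t))\,dt$ diverges.

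**Keywords:** classification, boosting, decision stumps, additive models, consistency, lower bounds

## 1. Introduction

Since the work of Friedman, Hastie, and Tibshirani (2000), boosting with decision stumps has been understood as a way of fitting an additive logistic model. Linear combinations of stumps are additive functions, and the expected exponential and logit costs are minimized by multiples of the log-odds. One therefore expects boosting to succeed whenever the log-odds is additive.

Blanchard, Lugosi, and Vayatis (2003) confirmed this for components of bounded variation, with rates of convergence that depend only mildly on the dimension. They also stated (Section 5.1, Remark 2) that bounded variation is needed only for the rates, additivity alone being enough for the consistency of their penalized estimator.

We show that this statement is true in dimensions one and two and false from dimension three on. In our example the log-odds is a constant multiple of $\lfloor x^{(1)}\rfloor+\lfloor x^{(2)}\rfloor+\lfloor x^{(3)}\rfloor$. The features are so dependent that this sum is always $\pm1$, and the labels are its values, flipped with a small probability $\delta$. Combinations of stumps come arbitrarily close to the Bayes risk $\delta$. Yet with high probability regularized boosting has error at least $1/2-3\delta$, even if an oracle chooses the regularization parameter. The same holds for AdaBoost during a number of rounds quadratic in the sample size.

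We then determine how heavy the tails of the components may be. The answer separates the two costs. A finite mean is enough for the logit cost, while for the penalized exponential cost even finite moments of all orders are not.

Section 2 fixes the notation and discusses earlier work. The results are stated in Section 3. The example is described in Section 4, and the proofs are completed in Section 5.

## 2. Setup

### 2.1 Problem formulation and notation

We observe $n$ independent copies of a pair $(X,Y)\in\mathbb R^d\times\{-1,1\}$ and write $\eta(x)=\mathbb P[Y=1|X=x]$. A real function $f$ predicts $1$ where $f>0$ and $-1$ elsewhere. Its probability of error is $L(f)$, and $L^*$ is the Bayes risk. The distribution is an *additive logistic model* if, almost surely,

$$\log\frac{\eta(X)}{1-\eta(X)}=\sum_{j=1}^d f_j(X^{(j)})$$

for measurable *components* $f_j:\mathbb R\to\mathbb R$. We put

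$$M=\max_j|f_j(X^{(j)})|,\qquad T(t)=\mathbb P[M>t].$$

A *stump* is a function $\pm(2\mathbb I_{[x^{(j)}\ge t]}-1)$, where $t=-\infty$ is allowed. Increasing transformations of the coordinates preserve stumps, so our examples may equally be placed in $[0,1]^d$. Let $\mathcal F$ be the linear span of the stumps. The *weight* $\|f\|$ is the least sum of absolute coefficients in a representation of $f$, and $\mathcal F_\lambda=\{f\in\mathcal F:\|f\|\le\lambda\}$. We have $|f|\le\|f\|$, and the variation of $f$ along a line parallel to an axis is at most $2\|f\|$. The indicator of a slab $\{s\le x^{(j)}<t\}$ has weight one.

The cost $\phi$ is always the exponential cost $e^x$ or the logit cost $\log_2(1+e^x)$. Both satisfy

$$\phi(0)=1,\quad \phi(1)\le3,\quad \phi(x)\ge x,\quad 0<\phi''\le\phi'\le\phi,\quad \phi\le2\phi'\ \text{on }(-\infty,0].$$

Let $A(f)=\mathbb E\phi(-Yf(X))$ and let $A_n(f)$ be its empirical version. The minimum $A^*$ of $A$ over measurable functions is attained at $f^*$, which is the log-odds for the logit cost and half the log-odds for the exponential cost. Zhang (2004) showed that, for a numerical constant $C$,

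$$L(f)-L^*\le C\sqrt{A(f)-A^*}.\tag{1}$$

We write $[x]_H$ for $x$ clipped to $[-H,H]$. Replacing $f$ by $[f]_H$ preserves its predictions and raises the cost of an observation by at most $\phi(-H)$.

We denote by $\widehat f_n^\lambda$ any minimizer of $A_n$ over $\mathcal F_\lambda$ that has at most one threshold in each interval $(s,t]$ between consecutive observed values of a coordinate. Such minimizers exist, since the thresholds in one such interval act identically on the sample.

The *penalized estimator* is $\widehat f_n=\widehat f_n^{\widehat\lambda}$, where $\widehat\lambda$ minimizes $A_n(\widehat f_n^\lambda)+\zeta_n(\lambda)$ over a fixed sequence $1<\lambda_1<\lambda_2<\cdots$ tending to infinity. We assume that, for some $c_0>0$,

$$\zeta_n(\lambda)\ge c_0\,\phi(\lambda)\,n^{-3/4},\qquad \lim_{n\to\infty}\zeta_n(\lambda)=0\ \text{ for each }\lambda .$$

The penalties of Blanchard, Lugosi, and Vayatis (2003, Corollary 3) have these properties. Comparison with $\lambda_1$ gives the deterministic bound

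$$\phi(\widehat\lambda)=O(n^{3/4}).\tag{2}$$

### 2.2 Relation to earlier work

**Consistency of boosting.** The theorems of Lugosi and Vayatis (2004), Zhang (2004), and Bartlett and Traskin (2007) require $\inf_{\mathcal F}A=A^*$, usually as a consequence of denseness. Telgarsky, Dudík, and Schapire (2015) describe the limit of convex risk minimization without this requirement. Our question is whether a correct additive model can replace it. The classical theory of additive models (Stone, 1986) assumes a design density bounded above and below, which excludes the dependence used here.

**Negative results.** Long and Servedio (2010) showed that random label noise can reduce convex boosters to chance level, even with regularization. Their examples are misspecified, in that $f^*$ is not of the fitted form, and Mansour, Nock, and Williamson (2023) trace that failure to the model class. In our example $f^*$ is additive and is a pointwise limit of combinations of stumps.

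In correctly specified linear regression, Zhang, Wainwright, and Jordan (2017) prove lower bounds valid for all regularization parameters. Their designs depend on $n$, and the conclusion is a slow rate. We obtain inconsistency under one fixed distribution. Training sets on which a small exponential cost requires exponentially large weights appear in Mukherjee, Rudin, and Schapire (2013).

**Sums of nonintegrable variables.** Simons (1977) observed that the expectation of a sum of two random variables, when it exists, is determined by their marginal laws, and that this fails for three. Related examples are due to Chen and Shepp (1983) and to Puccetti, Rigo, Wang, and Wang (2019). The latter give an explicit geometric construction, and show that tails $o(1/t)$ exclude the phenomenon for constant sums. The chain in Section 4 is a variant of these constructions. Most of our work lies in passing from such an identity between expectations to the errors of all empirical minimizers, including those whose empirical cost is below that of $f^*$.

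## 3. Main results

**Theorem 1** *Let $\phi$ be the exponential or the logit cost and let $0<\delta\le1/10$. There exist $b>0$, $n_0$, and an additive logistic model on $\mathbb R^3$ with nondecreasing components, $\eta(X)\in\{\delta,1-\delta\}$, and $T(t)=O(1/t)$, having the following property. For every $n\ge n_0$, with probability at least $1-\delta$, the inequality*

$$L(f)\ge\tfrac12-3\delta$$

*holds simultaneously for*

*(i) all minimizers $f=\widehat f_n^\lambda$, for all $\lambda>0$;*

*(ii) all $f\in\mathcal F_{bn}$ such that $A_n(f)\le A_n(a)$ for every constant $a$;*

*(iii) in the case of the exponential cost, the outputs of AdaBoost after $t$ rounds, for all $1\le t\le bn^2$.*

Here AdaBoost (Freund and Schapire, 1997) starts from zero and adds, in each round, the multiple of a stump that decreases $A_n$ the most.

**Remark 1.** (SCOPE.) Part (i) covers every penalty and every form of validation of $\lambda$. Part (ii) covers any descent method started from the best constant, for as long as its weight stays below $bn$. We make no claim about AdaBoost beyond $bn^2$ rounds.

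**Remark 2.** (CONFIDENCE.) The proof also gives a model with $T(t)=O(t^{-1}\log t)$ for which the probability in (i) tends to one.

The phenomenon has a counterpart among models of bounded variation. Throughout, $\rho=(\sqrt5-1)/2$, so that $\rho^2+\rho=1$.

**Corollary 2** *For $\phi$ and $\delta$ as above there are constants $C$ and $n_0$ such that the following holds. For every $k\ge1$ there is a distribution on $\mathbb R^3\times\{-1,1\}$ with $\eta(X)\in\{\delta,1-\delta\}$ whose log-odds is a combination of at most $Ck$ stumps, of weight at most $C\rho^{-k}$, and*

$$\mathbb P\Big[\inf_{\lambda>0}L(\widehat f_n^\lambda)\ge\tfrac12-3\delta\Big]\ge1-\delta\qquad\text{whenever } n_0\le n\le \rho^{-k}/C .$$

For these distributions and a fixed accuracy, $O(\rho^{-k})$ observations do suffice for regularized boosting, so the order is exact. Minimizing the number of training errors over combinations of $Ck$ stumps needs only $O(k)$ observations. Both facts are verified in Section 5.4.

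We turn to conditions under which additivity is enough.

**Theorem 3** *In an additive logistic model, $L(\widehat f_n)\to L^*$ almost surely in each of the following cases:*

*(a) $d\le2$, for either cost;*

*(b) $\phi$ is the logit cost and $\liminf_{t\to\infty}tT(t)=0$;*

*(c) $\phi$ is the exponential cost and $\int_1^\infty t^{-2}\log(1/T(t))\,dt=\infty$.*

By Theorem 1, part (a) does not extend to $d=3$, and the condition in (b) cannot be replaced by $T(t)=O(1/t)$. The condition in (c) is also the best possible.

**Theorem 4** *Let $\phi$ be the exponential cost, let $0<\delta\le1/10$, and let $T_0:[1,\infty)\to(0,1]$ be nonincreasing with $\int_1^\infty t^{-2}\log(1/T_0(t))\,dt<\infty$. There is an additive logistic model on $\mathbb R^3$ with nondecreasing components, $\eta(X)\in\{\delta,1-\delta\}$, and $T(t)\le T_0(t)$ for all large $t$, such that*

$$\mathbb P\big[L(\widehat f_n)\ge\tfrac12-3\delta\big]\to1 .$$

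For instance, a tail $e^{-t/\log t}$ guarantees consistency and a tail $e^{-t/\log^2t}$ does not. Theorem 4 depends on the penalty, which by (2) allows only weights of order $\log n$. For the regularization path as a whole, the tail in Theorem 1 is critical for both costs.

**Proposition 5** *If the components are monotone and $T(t)=o(1/t)$, then for either cost there is a deterministic sequence $\lambda(n)$ such that $L(\widehat f_n^{\lambda(n)})\to L^*$ in probability.*

## 4. The example

The parameters are $\gamma\in(0,\delta]$, an integer $K\ge2$, and positive numbers $p_0,p_1,\ldots$ with sum $\gamma$. The distribution of $X$ has two parts.

**The staircase.** Define $2K$ points of the plane, called *cells*, by

$$s_{2k-1}=(2k-2-K,\ K+1-2k),\qquad s_{2k}=(2k-K,\ K+1-2k),\qquad 1\le k\le K .$$

With probability $1-\gamma$ we take $X=(s_c,U)$, where $U$ is uniform on $(0,1)$ and independent of $c$. Each even $c$ has probability $(1/2+\delta)/K$ and each odd $c$ has probability $(1/2-\delta)/K$.

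**The chain.** Let $v_0=0$, $v_1=K$, and $v_{k+2}=v_{k+1}+v_k+1$, so that $\rho^kv_k$ has a finite positive limit. Let $e_k$ be the unit vector of the coordinate $j\in\{1,2,3\}$ with $j\equiv k \pmod 3$. Put

$$q_k=v_{k+2}e_{k+2}-v_{k+1}e_{k+1}-v_ke_k,\qquad k\ge0,$$

and give mass $p_k/2$ to each of $q_k$ and $-q_k$.

The function $\sigma(x)=\sum_j\lfloor x^{(j)}\rfloor$ equals $(-1)^c$ on cell $c$ and $\pm1$ at $\pm q_k$. Let $Y$ be $\sigma(X)$, flipped independently with probability $\delta$. The log-odds is $\kappa\sigma$ with $\kappa=\log((1-\delta)/\delta)$, so this is an additive logistic model with nondecreasing components. We have $M\le\kappa K$ on the staircase and $M=\kappa v_{k+2}$ at $\pm q_k$.

On the staircase any $f\in\mathcal F$ can be written as $f(s_c,u)=m_c+h(u)$ with $m_1=0$. For any $m\in\mathbb R^{2K}$ put

$$D(m)=\sum_c(-1)^cm_c,$$

and write $D(f)=D(m)$. Thus $D(f)/K$ is the mean of $f$ on the even cells minus its mean on the odd cells. Put also $z_k(f)=f(q_k)-f(-q_k)$. For vectors, $|\cdot|$ denotes the maximum norm.

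**Lemma 6** *For all $f\in\mathcal F$ and $\ell\ge1$,*

$$\Big|D(f)+\sum_{k<\ell}\rho^{k+1}z_k(f)\Big|\le4\rho^\ell\|f\| .$$

PROOF. Let $\Delta_k=f(v_ke_k)-f(-v_ke_k)$. By additivity, $\Delta_0=0$, $\Delta_1=D(f)$, and $z_k=\Delta_{k+2}-\Delta_{k+1}-\Delta_k$. In terms of $G_k=\Delta_{k+1}+\rho\Delta_k$, the last equation is equivalent to

$$G_k=\rho\,(G_{k+1}-z_k).\tag{3}$$

Iterate (3), and use $G_0=D(f)$ and $|G_\ell|\le4\|f\|$. ∎

Hence $D+\sum_k\rho^{k+1}z_k=0$ throughout $\mathcal F$, although every term is positive for $f^*$. The chain prevents $D$ from becoming large, and when $K$ is large this leaves almost no average margin on the staircase. On a finite part of the chain, this identity is the only obstacle to interpolation with moderate weight.

**Lemma 7** *Let $J\ge1$, let $a_k^\pm\in[-H,H]$ for $0\le k<J$, and let $m\in\mathbb R^{2K}$ satisfy $D(m)=-\sum_{k<J}\rho^{k+1}(a_k^+-a_k^-)$. Let $0<U_1<\cdots<U_N<1$ and $h\in\mathbb R^N$. There is $f\in\mathcal F$ with $f(\pm q_k)=a_k^\pm$ for $k<J$, with $f(s_c,U_i)=m_c+h_i$ for all $c$ and $i$, and with*

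$$2\|f\|\le \mathrm{TV}(h)+C\,(J^2H+|m|+|h|),$$

*where $\mathrm{TV}(h)=\sum_i|h_{i+1}-h_i|$ and $C$ depends only on $K$.*

PROOF. Solve (3) backwards from $G_J=0$ with $z_k=a_k^+-a_k^-$. Put $\Delta_0=0$ and $\Delta_{k+1}=G_k-\rho\Delta_k$. Both recursions are contractions, so $\Delta_k=O(H)$. Moreover $\Delta_1=D(m)$.

Next put $\Sigma_0=\Sigma_1=0$ and $\Sigma_{k+2}=a_k^++a_k^--\Sigma_{k+1}-\Sigma_k$. Since $|\Sigma_{k+3}-\Sigma_k|\le4H$, we have $\Sigma_k=O(JH)$. For $k\le J+1$, give the component in direction $e_k$ the values $(\Sigma_k\pm\Delta_k)/2$ at $\pm v_k$. Then $f(\pm q_k)=a_k^\pm$.

Now pass through the cells $c=1,\ldots,2K-1$. Each involves one coordinate value not yet used, at which we define the component so that the first two components add up to $m_c$. For the last cell this holds automatically, because $\Delta_1=D(m)$.

We have prescribed $O(J)$ values of size $O(JH)$ and $2K-1$ values of size $O(H+|m|)$, all at integers. Realize each by a narrow slab. Finally, realize $h$ by a step function of $x^{(3)}$ supported in $(0,1)$, of weight at most $\mathrm{TV}(h)/2+|h|$. ∎

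## 5. Proof of Theorem 1 and related results

### 5.1 Consistency

**Lemma 8** *For all $d$ and all $H,\tau>0$ there are $b>0$ and $n_1$ such that, for any distribution and $n\ge n_1$, with probability at least $1-e^{-bn}$,*

$$A([f]_H)\le A_n([f]_H)+\tau\qquad\text{for all }f\in\mathcal F_{bn}.$$

PROOF. A function in $\mathcal F_{bn}$ is a sum of $2d$ monotone univariate functions whose variations add up to at most $2bn$. Round each to multiples of $\varepsilon$. For large $n$ this gives a combination of at most $k=\lceil3bn/\varepsilon\rceil$ stumps, within uniform distance $2d\varepsilon$.

There are at most $d(n+1)$ stumps on $n$ points, up to sign. By Sauer's lemma, the sets $\{(x,y):-yf(x)>t\}$, with $t\in\mathbb R$ and $f$ a combination of $k$ stumps, therefore have shatter coefficient at most

$$S=\Big(\frac{ed(n+1)}k\Big)^k\Big(\frac{en}{k+1}\Big)^{k+1}.\tag{4}$$

By the Vapnik–Chervonenkis inequality (Devroye, Györfi, and Lugosi, 1996, Theorem 12.5), the frequencies of all these sets are within $\varepsilon$ of their probabilities, except with probability $8Se^{-n\varepsilon^2/32}$. For small $b$ and large $n$ this is at most $e^{-bn}$. Since

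$$A([f]_H)=\phi(-H)+\int_{-H}^H\phi'(t)\,\mathbb P[-Yf(X)>t]\,dt ,$$

and likewise for $A_n$, the total deviation is at most $(4d+1)\varepsilon\phi(H)$. Choose $\varepsilon$ to make this at most $\tau$. ∎

PROOF OF THEOREM 3. By the definition of $\widehat f_n$ and the law of large numbers, $\limsup A_n(\widehat f_n)\le\inf_{\mathcal F}A$ almost surely. By (2), $\|\widehat f_n\|=o(n)$. In view of Lemma 8 and (1), with $H$ large and $\tau$ small, it suffices to show that $\inf_{\mathcal F}A=A^*$.

A bounded measurable function of one coordinate is almost surely a limit of uniformly bounded step functions. So we may use any additive function with bounded components. Let $f^{(t)}$ be obtained by clipping each component of $f^*$ at level $t$. It is bounded by $dt$ and equals $f^*$ on $\{M\le t\}$. Note also that, by convexity, any value between $0$ and $f^*(x)$ has conditional expected cost at most one given $X=x$.

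(a) The number $[u]_t+[v]_t=[u]_t-[-v]_t$ lies between $0$ and $u+v$. Hence $A(f^{(t)})\le A^*+T(t)$.

(b) We have $A(f^{(t)})\le A^*+\phi(dt)T(t)$, and $\phi$ grows linearly.

(c) We may assume that $T$ never vanishes. Put $T_k=T(2^k)$ and $Q_k=\log(1/T_k)$. The hypothesis gives $\sum2^{-k}Q_k=\infty$, and hence $\sum2^{-k}(Q_k-Q_{k-1})=\infty$. For any $k_0\ge1$ we can therefore find a finitely supported probability vector $(w_k)_{k\ge k_0}$ with

$$d\,2^kw_k\le(Q_k-Q_{k-1})/2 .$$

Let $f=\sum_kw_kf^{(2^k)}$. It equals $f^*$ on $\{M\le2^{k_0}\}$. On $\{2^k<M\le2^{k+1}\}$, for $k\ge k_0$, it differs from $(\sum_{j>k}w_j)f^*$ by at most $Q_k/2$. Its conditional cost there is thus at most $T_k^{-1/2}$, and

$$A(f)-A^*\le\sum_{k\ge k_0}\frac{T_k-T_{k+1}}{\sqrt{T_k}}\le2\sqrt{T_{k_0}} .$$

Let $k_0\to\infty$. ∎

PROOF OF PROPOSITION 5. Choose positive $t_n=o(n)$ with $nT(t_n)\to0$, and put $\lambda(n)=dt_n$. With probability tending to one, all components are bounded by $t_n$ on the sample. Being monotone, each then agrees on the sample with a function of weight at most $t_n$. Hence $A_n(\widehat f_n^{\lambda(n)})\le A_n(f^*)$, which tends to $A^*$. Apply Lemma 8 and (1). ∎

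### 5.2 The staircase sample

Let $\mathbb P_0$, $\mathbb E_0$, and $A_0$ denote probability, expectation, and expected cost conditionally on the staircase. Let $L_0(f)$ be the probability that $X$ falls on the staircase and $f$ errs. All our lower bounds are proved for $L_0\le L$.

List the $N$ staircase observations as $(c_i,U_i,Y_i)$ with $U_1<\cdots<U_N$, and let $A_{0,N}$ be their empirical cost. Given $N$, the pairs $(c_i,Y_i)$ are i.i.d., and each of their $4K$ values has positive probability. A *run* is a maximal interval of indices with equal labels. For $m\in\mathbb R^{2K}$ and $h\in\mathbb R^N$ define

$$W_\nu(m,h)=\sum_{i=1}^N\phi\big(-Y_i(m_{c_i}+h_i)\big)+\nu\,\mathrm{TV}(h),\qquad W_\nu^*(m)=\inf_hW_\nu(m,h).$$

When $h$ is a function we use $h_i=h(U_i)$.

**Lemma 9** *As $N\to\infty$, $W^*_\nu(m)/N$ converges in probability to a deterministic continuous function $\omega_\nu(m)$, uniformly on compact sets of pairs $(m,\nu)$ with $\nu>0$. Any minimizer of $\omega_\nu$ on a hyperplane $\{D=\text{const}\}$ is constant on the even cells and constant on the odd cells.*

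PROOF. The quantity $W^*_\nu(m)$ is superadditive under concatenation of the i.i.d. sequence, and lies in $[0,N\phi(|m|)]$. By the subadditive ergodic theorem (Kingman, 1968), its ratio to $N$ has a deterministic limit. Since $\phi'\le\phi$, the function $\log W^*_\nu(m)$ is $1$-Lipschitz in $m$ and in $\log\nu$. This gives continuity and uniformity.

We claim that

$$\omega_\nu\Big(\frac{m+m'}2\Big)<\frac{\omega_\nu(m)+\omega_\nu(m')}2\qquad\text{unless $m-m'$ is constant.}\tag{5}$$

Choose $h$ and $h'$ attaining $W^*_\nu(m)$ and $W^*_\nu(m')$ to within one. Replacing $h$ by its maximum on a positive run, or by its minimum on a negative run, increases neither the cost nor the variation. So we may take $h$ and $h'$ constant on runs. (A similar observation for tree splits is due to Fayyad and Irani, 1992.)

Pick cells $c,c'$ at which the values of $m-m'$ differ by some $\varepsilon>0$. Cut the sample into disjoint consecutive triples. With probability tending to one, a fixed positive fraction of them read $(c,1),(c',1),(c,-1)$. Since $W_\nu(m,h)+W_\nu(m',h')=O(N)$, in at least half of these triples all costs and increments are bounded by a constant. As both labels occur, $h$ and $h'$ are then bounded on the triple.

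The first two points of such a triple belong to one run. So at one of them the two fitted values differ by at least $\varepsilon/2$. By the strict convexity of $\phi$, averaging $(m,h)$ and $(m',h')$ gains a fixed amount at that point. All other terms of $W_\nu$ are convex, and (5) follows.

Finally, exchanging two cells of equal parity preserves $\omega_\nu$ and $D$. By (5) it changes a minimizer by a constant vector, which must be zero. ∎

Call a sequence of samples with $n\to\infty$ *typical* if $N/n\to1-\gamma$ and the staircase observations obey the following laws of large numbers:

- the Glivenko–Cantelli theorem for $(c,U,Y)$;
- convergence of the frequency of each word among the disjoint triples;
- convergence of the number of runs with a given label and a given set of cells, divided by $N$;
- the convergence in Lemma 9;
- eventually, the conclusion of Lemma 8 under $\mathbb P_0$, for all integers $H$ and $1/\tau$.

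These are countably many statements, each valid in probability. Every sequence of sample sizes thus has a subsequence along which the samples are almost surely typical. To show that an event has probability tending to zero, it is therefore enough to show that it cannot occur throughout a typical sequence. In doing so we may assume countably many further statements valid in probability, and may pass to subsequences.

We record one consequence of typicality. If $(c_i,Y_i)=(c,1)$ and $(c_{i+1},Y_{i+1})=(c',-1)$, then

$$m_{c'}-m_c\le\phi(-m_c-h_i)+\phi(m_{c'}+h_{i+1})+|h_{i+1}-h_i| .$$

Sum this over the triples that begin in this way. Since $m_1=0$, we find that

$$A_n(f)\le1\ \text{ and }\ \|f\|=O(n)\quad\text{imply}\quad|m|=O(1).\tag{6}$$

Let $\theta=\mathbb P_0[Y=1]=1/2+\delta-2\delta^2$. The cost $\psi(a)=\theta\phi(-a)+(1-\theta)\phi(a)$ of a constant is minimized at some $a^*\in(0,1)$. The next lemma shows that a function of small weight that competes with the constants must follow the majority label.

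**Lemma 10** *There is $\gamma\in(0,\delta]$, depending only on $\delta$ and $\phi$, such that the following holds whenever $\gamma K\ge2$. Along a typical sequence, let $f=f_n$ satisfy*

$$\|f\|=o(n),\qquad D(f)\le\gamma K,\qquad A_n(f)\le\min(1,A_n(a)),$$

*where $a=a_n>0$ and either $a=a^*$ or $\|f\|\le a\le a^*$. Then $\liminf L_0(f)\ge1/2-2\delta$.*

PROOF. It suffices to prove that eventually $\mathbb P_0[f\le0]\le C_\delta\gamma$, with $C_\delta$ independent of $\gamma$ and $K$. Indeed, then $L_0(f)\ge(1-\gamma)(1-\theta-C_\delta\gamma)$.

For any bounded function of the form $f=m_c+h(U)$,

$$\mathrm{Cov}_0(\mathbb I_{[Y=1]},f)=(1-2\delta)(1/4-\delta^2)\,D(m)/K .\tag{7}$$

Let $\Gamma=\phi(-Yf)-\phi(-Ya)+Y\phi'(-Ya)(f-a)$, which is nonnegative by convexity. Since $\phi'(a)+\phi'(-a)\le4$, equation (7) gives

$$A_0(f)-\psi(a)=|\psi'(a)|\,\mathbb E_0(a-f)+\mathbb E_0\Gamma-\chi D(m)/K\quad\text{for some }\chi\in[0,1].\tag{8}$$

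Suppose first that $a\ge a^*/2$. The constant $a$ costs at most $3$ per chain observation, so eventually $A_{0,N}(f)\le\psi(a)+4\gamma$. By (6), $m$ is bounded. Clip $h$ at a fixed level $H\ge\sup_n|m|+1$, so large that $A_{0,N}$ rises by at most $\gamma/2$. This changes neither $m$ nor the predictions on the staircase, and it changes nothing if $a<a^*$.

On the staircase the clipped function is bounded and agrees with a function of weight $o(n)$. By Lemma 8 its cost $A_0$ is eventually at most $\psi(a)+5\gamma$. The first term on the right of (8) is nonnegative, so $\mathbb E_0\Gamma\le6\gamma$. Where $f\le0$ we have $\Gamma\ge\frac12a^2\min_{[-1,1]}\phi''$, and the bound follows.

Suppose now that $a<a^*/2$, so that $\|f\|\le a$. The costs of $f$ and $a$ differ by at most $6a$ per chain observation. On each cell and for each label, their difference is a function of $u$ whose supremum and variation are $O(a)$. By the Glivenko–Cantelli theorem and integration by parts, its empirical and true means differ by $o(a)$. Thus eventually $A_0(f)-\psi(a)\le8\gamma a$.

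Also $D(f)/K\le2a/K\le\gamma a$, so (8) yields $|\psi'(a^*/2)|\,\mathbb E_0(a-f)\le9\gamma a$. Apply Markov's inequality to $a-f\ge0$. ∎

From now on $\gamma$ is the number given by Lemma 10.

### 5.3 Proof of Theorem 1

Fix $K\ge30/(\delta\gamma^2)$. For $B\in[1,\infty]$, let $p_k$ be proportional to $\min(k+1,B)\rho^k$. Since $\sum(k+1)\rho^k<7$,

$$\tfrac17\gamma\min(k+1,B)\rho^k\le p_k\le\gamma\min(k+1,B)\rho^k .$$

Hence $T(t)=O(1/t)$ if $B$ is finite, and $T(t)=O(t^{-1}\log t)$ if $B=\infty$.

Let $n$, $B$, and $1/b$ tend to infinity in any manner, $B=\infty$ being allowed. We show that, with probability tending to one, all functions in (i) and (ii) have $L_0\ge1/2-3\delta$ and the event (9) below occurs. We can then fix finite $B$, $b$, and $n_0$ for which this probability is at least $1-\delta/2$ for all $n\ge n_0$. The choice $B=\infty$ gives Remark 2.

**The observed part of the chain.** Put $B'=\min(B,\log n)$, and let $\ell$ be the least integer with $n\rho^\ell\le1/\sqrt{B'}$. Then $\rho^\ell=o(1/n)$ and $2\log n\le\ell=O(\log n)$. Splitting the sum at $\ell/2$,

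$$\sum_{k<\ell}\frac1{np_k}=O\Big(\frac{\rho^{-\ell/2}}n+\frac{\rho^{-\ell}}{nB'}\Big)\to0 .$$

By Chebyshev's inequality, with probability tending to one,

$$\text{for all $k<\ell$, each of the four pairs $(\pm q_k,y)$ is observed at least $n\delta p_k/4$ times.}\tag{9}$$

We work along a typical sequence satisfying (9). We may also assume that, for each fixed $k$, these four counts are $1+o(1)$ times their means, and that no $\pm q_k$ with $k\ge J=\lceil\log^2n\rceil$ is observed.

If $A_n(f)\le1$, then (9) gives $\sum_{k<\ell}p_k(|f(q_k)|+|f(-q_k)|)\le4/\delta$. Hence, for every $j\ge0$,

$$\sum_{j\le k<\ell}\rho^k\big(|f(q_k)|+|f(-q_k)|\big)\le\frac{28}{\delta\gamma\min(j+1,B)} .\tag{10}$$

In particular, $f(\pm q_k)$ is bounded for each fixed $k$. By Lemma 6,

$$|D(f)|\le\frac{28}{\delta\gamma}+o\big(\|f\|/n\big).\tag{11}$$

For $\|f\|=o(n)$ this is eventually at most $\gamma K$. Lemma 10 with $a=a^*$ now proves (ii).

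**A comparison inequality.** For (i), let $\widehat f=\widehat f_n^\lambda$, where $\lambda$ depends on the sample in any way. Write $\widehat f=\widehat m_c+\widehat h(u)$ on the staircase. The constraint $\|f\|\le\lambda$ is strictly feasible, so there is a Lagrange multiplier $\nu\ge0$ such that $\widehat f$ minimizes

$$nA_n(f)+2\nu\|f\|\quad\text{over }\mathcal F.$$

Comparison with zero gives $A_n(\widehat f)\le1$ and $2\nu\|\widehat f\|\le n$. Also, for every $g\in\mathcal F$, with the sum running over the whole sample,

$$\Big|\sum_iY_i\,\phi'(-Y_i\widehat f(X_i))\,g(X_i)\Big|\le2\nu\|g\| .\tag{12}$$

A slab in the third coordinate isolates any staircase observation. Therefore

$$\phi'\big(-Y_i(\widehat m_{c_i}+\widehat h_i)\big)\le2\nu,\qquad i\le N,\tag{13}$$

and in particular $\nu>0$.

For a level $H=H_n\to\infty$ put $D^H=-\sum_{k<J}\rho^{k+1}z_k([\widehat f]_H)$. For each fixed $k$, clipping eventually has no effect at $\pm q_k$. So Lemma 6 and (10) give

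$$D^H=O(1)+o(H/n),\qquad D^H-D(\widehat m)=o(1)+o\big((H+\|\widehat f\|)/n\big).\tag{14}$$

Take any $m$ with $D(m)=D^H$ and any $h\in\mathbb R^N$. Compare $\widehat f$ with the function that Lemma 7 provides for $a_k^\pm=[\widehat f(\pm q_k)]_H$. On the chain its cost exceeds that of $\widehat f$ by at most $\phi(-H)$ per observation. Thus

$$W_0(\widehat m,\widehat h)+2\nu\|\widehat f\|\le W_\nu(m,h)+n\phi(-H)+C\nu\,(J^2H+|m|+|h|).\tag{15}$$

The left side is at least $W_\nu(\widehat m,\widehat h)$.

Passing to a subsequence, we may assume that $\nu$ converges in $[0,\infty]$. We show that $\liminf L_0(\widehat f)\ge1/2-2\delta$ in each of three cases, along a further subsequence if necessary.

**Case 1: $\nu\to\infty$.** Then $\|\widehat f\|=o(n)$. By (11), Lemma 10 applies with $a=\min(\lambda,a^*)$.

**Case 2: $\nu\to\nu_0\in(0,\infty)$.** We show that $\widehat f$ ranks every odd cell above every even cell.

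Here $\|\widehat f\|=O(n)$, so by (6) we may assume that $\widehat m\to m^\infty$. Take $H=\log n$. By (14), $D^H\to D(m^\infty)$. Given $m$ with $D(m)=D(m^\infty)$, change it by $o(1)$ so that $D(m)=D^H$. Choose $h$ attaining $W^*_\nu(m)$ to within one, and clip it at $H$, which raises $W_\nu$ by at most $o(n)$. Dividing (15) by $N$ gives $\omega_{\nu_0}(m^\infty)\le\omega_{\nu_0}(m)$. By Lemma 9, $m^\infty$ takes one value on the even cells and one on the odd cells. The first minus the second is $D(m^\infty)/K$.

To find the sign of $D(m^\infty)$, fix $k$. Lemma 7 gives a function $g$ of weight $O(J^2)$ that equals $\pm1$ at $\pm q_k$, zero at the other observed chain points, and $-(-1)^c\rho^{k+1}/K$ at the observations in cell $c$. For this $g$, the right side of (12) is $o(n)$. Since $\phi'\le\phi$, the staircase contributes at most $n\rho^k/K\le n\gamma\rho^k/300$ in absolute value. With $a_\pm=\widehat f(\pm q_k)$, the chain contributes

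$$\frac{np_k}2\Big[(1-\delta)\big(\phi'(-a_+)+\phi'(a_-)\big)-\delta\big(\phi'(a_+)+\phi'(-a_-)\big)+o(1)\Big].$$

Suppose that $a_+-a_-\le1$. Since $\phi''\le\phi'$, we have $\phi'(a_+)\le e\phi'(a_-)$ and $\phi'(-a_-)\le e\phi'(-a_+)$. Also $\max(-a_+,a_-)\ge-1/2$. Apart from the term $o(1)$, the bracket is then at least

$$\big(1-(1+e)\delta\big)\,\phi'(-1/2)>1/3 .$$

For large $n$ the chain would thus contribute at least $np_k/7\ge n\gamma\rho^k/49$, contradicting (12).

So $z_k(\widehat f)>1$ eventually, for each fixed $k$. Lemma 6 and (10) give $D(m^\infty)\le-\rho+28/(\delta\gamma(j+1))$ for every $j\ge1$, whence $D(m^\infty)<0$. This proves the claim about the ranking.

For every $u$, therefore, either all even cells are predicted $-1$ or all odd cells are predicted $1$. It follows that

$$L_0(\widehat f)\ge(1-\gamma)(1-\delta)(1/2-\delta)\ge1/2-2\delta .$$

**Case 3: $\nu\to0$.** We show that the irrelevant variable $U$ alone decides the prediction.

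Define $H\to\infty$ by $\phi'(-H)=2\nu$. Then $\phi(-H)\le4\nu$, and (13) becomes

$$Y_i(\widehat m_{c_i}+\widehat h_i)\ge H,\qquad i\le N.\tag{16}$$

Let $R$ be the number of runs, so that $R/N\to2\theta(1-\theta)$. Apply (15) with $m_c=(-1)^cD^H/(2K)$ and $h_i=Y_i(H+|m|)$. By (14), $|m|=o(H)$. Dividing by $\nu$, we obtain

$$\mathrm{TV}(\widehat h)\le2\|\widehat f\|\le2RH+o(nH).\tag{17}$$

By (11) it follows that $D(\widehat m)=o(H)$.

For a lower bound on the variation, choose in each positive run an index minimizing $\widehat m_{c_i}$, and in each negative run an index maximizing it. Apply (16) at these indices. The law of large numbers for runs gives

$$\mathrm{TV}(\widehat h)\ge2(R-1)H+R\,\big(\mu_--\mu_+-o(|\widehat m|)\big).$$

Here, with $\widehat m$ held fixed, $\mu_+$ is the expected minimum of $\widehat m_c$ over a positive run and $\mu_-$ is its expected maximum over a negative run.

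Looking at the first point of a run shows that $\mu_-\ge\mathbb E_0[\widehat m_c|Y=-1]$. With probability at least some fixed $\beta>0$, a positive run begins with a cell maximizing $\widehat m$, followed by a cell minimizing it. Since $\widehat m_1=0$, this gives $\mu_+\le\mathbb E_0[\widehat m_c|Y=1]-\beta|\widehat m|$. By (7) the two conditional means differ by $O(|D(\widehat m)|)=o(H)$. Comparison with (17) yields $|\widehat m|=o(H)$.

By (16), eventually $|\widehat h_i|>|\widehat m|$ for every $i$. There is at most one threshold between consecutive observations, so on $[U_1,U_N]$ the function $\widehat h$ takes only the values $\widehat h_i$. On this interval, whose length tends to one, the prediction depends only on $U$. As $U$ is independent of $Y$ under $\mathbb P_0$,

$$\liminf L_0(\widehat f)\ge(1-\gamma)(1-\theta)\ge1/2-2\delta .$$

This proves (i). The convention on thresholds was used only in this last step.

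**AdaBoost.** The first round does at least as well as the best constant. A round with coefficient $w$ divides $A_n$ by $\cosh w$. By (9) with $k=0$, every function has $A_n\ge\delta p_0/4$. Hence $\sum_s\log\cosh w_s$ is bounded by a constant, and so is $\sum_sw_s^2$. The weight after $t$ rounds is therefore $O(\sqrt t)$, and (iii) follows from (ii) after decreasing $b$. ∎

### 5.4 Remaining proofs

PROOF OF COROLLARY 2. In the distribution of Theorem 1, move the mass of all $\pm q_j$ with $j\ge k$ to $\pm q_0$. On the new support the components are monotone and take $O(k)$ values, of size $O(\rho^{-k})$. The law of the sample changes by $O(n\rho^k)$ in total variation, which is at most $\delta/2$ if $C$ is large. The functional $L_0$ is unchanged, and the event in the preceding proof had probability at least $1-\delta/2$. ∎

We also verify the two upper bounds stated after the corollary. For $\lambda=\|f^*\|$ we have $A_n(\widehat f_n^\lambda)\le A_n(f^*)$, and $|f^*(X)|\le\kappa$. So Lemma 8 and (1) give any fixed accuracy and confidence once $n$ is a large multiple of $\rho^{-k}$. The bound $O(k)$ for error minimization follows from (4) and the Vapnik–Chervonenkis inequality.

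PROOF OF THEOREM 4. Let $S_0=\sum_{k\ge0}\rho^k\log(2^{k+3}/(\delta\gamma))$, and fix $K$ with $\gamma K\ge2S_0+3$. Put $t_k=\kappa v_{k+2}$. Since $\int_{t_k}^{t_{k+1}}t^{-2}dt$ is of order $\rho^k$, the hypothesis lets us choose $j$ with

$$\sum_{k>j}\rho^k\log(1/T_0(t_k))\le1 .$$

Let $p_k=\gamma2^{-k-1}$ for $1\le k\le j$ and $p_k=\gamma2^{-k-1}T_0(t_k)$ for $k>j$. Let $p_0\ge\gamma/2$ be the remaining mass. Then $T(t)\le T_0(t)$ for $t\ge t_j$, and

$$\sum_k\rho^k\log\frac4{\delta p_k}\le S_0+1 .\tag{18}$$

Let $\ell$ be the first index with $p_\ell<n^{-1/2}$. Then $\ell\to\infty$ and $\ell=O(\log n)$, so Chebyshev's inequality again gives (9) with probability tending to one. By (18),

$$\rho^\ell\log n\le2\rho^\ell\log(1/p_\ell)\to0 .$$

By (2), $\|\widehat f_n\|=O(\log n)$. Since $A_n(\widehat f_n)\le1$ and the cost is exponential, (9) gives $|\widehat f_n(\pm q_k)|\le\log(4/(\delta p_k))$ for $k<\ell$. Lemma 6 and (18) now yield $D(\widehat f_n)\le2S_0+2+o(1)$, which is eventually at most $\gamma K$. As $\widehat\lambda>1>a^*$, Lemma 10 applies with $a=a^*$ and completes the proof. ∎

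## References

P.L. Bartlett and M. Traskin. AdaBoost is consistent. *Journal of Machine Learning Research*, 8:2347–2368, 2007.

G. Blanchard, G. Lugosi, and N. Vayatis. On the rate of convergence of regularized boosting classifiers. *Journal of Machine Learning Research*, 4:861–894, 2003.

R. Chen and L.A. Shepp. On the sum of symmetric random variables. *The American Statistician*, 37:237, 1983.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

U.M. Fayyad and K.B. Irani. On the handling of continuous-valued attributes in decision tree generation. *Machine Learning*, 8:87–102, 1992.

Y. Freund and R.E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55:119–139, 1997.

J. Friedman, T. Hastie, and R. Tibshirani. Additive logistic regression: a statistical view of boosting. *Annals of Statistics*, 28:337–374, 2000.

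J.F.C. Kingman. The ergodic theory of subadditive stochastic processes. *Journal of the Royal Statistical Society B*, 30:499–510, 1968.

P.M. Long and R.A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304, 2010.

G. Lugosi and N. Vayatis. On the Bayes-risk consistency of regularized boosting methods. *Annals of Statistics*, 32:30–55, 2004.

Y. Mansour, R. Nock, and R.C. Williamson. Random classification noise does not defeat all convex potential boosters irrespective of model choice. In *Proceedings of the 40th International Conference on Machine Learning*, pages 23706–23742, 2023.

I. Mukherjee, C. Rudin, and R.E. Schapire. The rate of convergence of AdaBoost. *Journal of Machine Learning Research*, 14:2315–2347, 2013.

G. Puccetti, P. Rigo, B. Wang, and R. Wang. Centers of probability measures without the mean. *Journal of Theoretical Probability*, 32, 2019. arXiv:1704.02660.

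G. Simons. An unexpected expectation. *Annals of Probability*, 5:157–158, 1977.

C.J. Stone. The dimensionality reduction principle for generalized additive models. *Annals of Statistics*, 14:590–606, 1986.

M. Telgarsky, M. Dudík, and R.E. Schapire. Convex risk minimization and conditional probability estimation. In *Proceedings of the 28th Conference on Learning Theory*, 2015. arXiv:1506.04513.

T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics*, 32:56–85, 2004.

Y. Zhang, M.J. Wainwright, and M.I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*, 11:752–799, 2017.
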